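\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,upgreek}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\Pr}{\mathbb{P}}
\DeclareMathOperator{\spn}{span}

\title{Consistency of mixture models without\\ finite mixture identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general consistency theorems for Bayesian mixtures with a prior on the number of components assume finite mixture identifiability. This assumption fails for beta, Dirichlet, uniform, and latent class mixtures, among others. We remove it for component families that depend analytically, in a weak sense, on their parameter. If the parameter space is connected and the family spans an infinite-dimensional space, then the posterior on the number of components is always consistent at Lebesgue-almost every parameter value. For a finite-dimensional span, we find the exact threshold. Our main theorem gives a necessary and sufficient condition for almost everywhere consistency for the weights and component parameters. Provided a single component is identifiable, there are only two obstructions: the family has a part that behaves like zero inflation, or its members are themselves combinations of two freely varying parts. Both are properties of a single component. The theorem also covers mixtures drawn from countably many different families, with no linear independence condition between the families.
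\end{abstract}

\noindent{\small MSC: Primary: 62F15; Secondary: 62H30, 62E10.}

\section{Introduction}

Consistency theory for mixtures with an unknown number of components usually starts from finite mixture identifiability, the assumption that every finite mixture determines its mixing distribution. \citet{nobile} and \citet{miller} combine this assumption with the theorem of \citet{doob}. In Miller's version, it is the only requirement on the component family apart from measurability. The conclusion is that the posterior recovers the number of components, the weights, and the component parameters at Lebesgue-almost every parameter value. Results on contraction rates use stronger forms of the assumption \citep{nguyen,guha}. Since \citet{teicher} and \citet{yakowitz}, it has been verified one class of families at a time; see, for instance, \citet{barndorff} and \citet{holzmann}.

For many families in common use, however, the assumption is false. The identity
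\[
\mathrm{Beta}(a,b)=\tfrac{a}{a+b}\,\mathrm{Beta}(a+1,b)+\tfrac{b}{a+b}\,\mathrm{Beta}(a,b+1)
\]
shows that \emph{every} beta mixture has infinitely many representations \citep[see][]{ahmad}. Dirichlet mixtures have the same defect, although \citet{gupta} prove that they are identifiable when restricted to fewer components than coordinates. The assumption also fails for uniform and skew-normal components, and for every infinite family on a finite sample space.

A Doob-type conclusion ignores a null set of parameters, so its hypothesis should be allowed to do the same. In this article, we determine exactly when this weaker hypothesis holds for analytic families, and hence exactly when the conclusion of \citet{miller} holds. For the number of components, no identifiability is needed: on a connected parameter space, consistency fails only once the mixtures fill an open subset of a finite-dimensional affine hull. For the weights and component parameters, there are two evident ways to fail. Zero-inflated components can trade their excess zeros, and components that consist of two unrelated parts can exchange parts. Our main result is that, suitably defined, these are the only ways. A question about mixtures of every order is thereby reduced to a question about one component. We answer that question completely for exponential families and give a simple criterion for families with a location parameter.

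The closest earlier work concerns generic identifiability of algebraic models in a finite-dimensional space. \citet{allman} prove it for latent class models and their relatives, under a bound on the number of classes. \citet{massarenti} prove it for $k$ points on a projective variety when the Gauss map is nondegenerate and $k+1$ generic tangent spaces are independent. These are sufficient conditions for a limited range of $k$. Ours is necessary and sufficient, concerns all $k$ at once, and requires no algebraic structure. We borrow two ideas from this literature. The dimension count in Theorem~\ref{thm:K} is the classical one of Terracini and Palatini \citep[see][]{zak}; the same dimension was used for Bayesian model selection by \citet{geiger}. The stabilization argument in Proposition~\ref{prop:absorb}, and its use with a group of symmetries, parallel arguments of \citet{adlandsvik} and \citet{blomenhofer}. The main new step is to show that, in the absence of inflation, any two generic representations of a mixture have a common refinement.

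Our results complement those of \citet{miller} and do not contain them, since we require analyticity and an absolutely continuous prior. They share two limitations with that work: the model must be correctly specified, and we cannot say whether a given parameter lies in the exceptional null set. In the present setting the null set is unavoidable, since the posterior cannot be consistent at two essentially different parameters that give the same distribution.

Section~\ref{sec:model} introduces the model, the two obstructions, and examples. The theorems are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}, using three supporting results from the appendix.

\section{Model}
\label{sec:model}

Let $\X$ be a standard Borel space, and let $(F_v:v\in\V)$ be a measurable family of probability measures on $\X$. We take $\V$ to be a disjoint union of at most countably many \emph{pieces} $\V_a$, each a nonempty connected open subset of some $\R^{D_a}$ with $D_a\geq1$. An ordinary parametric family has one piece. With several pieces, different components may come from different families.

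Put $\Delta_k=\{w\in(0,1]^k:\sum_i w_i=1\}$, $\Theta_k=\Delta_k\times\V^k$, and $\Theta=\bigcup_{k\geq1}\Theta_k$. For $\theta=(w,v)\in\Theta_k$, write $P_\theta=\sum_{i=1}^k w_iF_{v_i}$. Given distributions $\pi$ on $\{1,2,\ldots\}$ and $Q_k$ on $\Theta_k$, the model is
\[
K\sim\pi,\qquad \uptheta\mid K=k\ \sim Q_k,\qquad X_1,X_2,\ldots\mid\uptheta\ \sim P_\uptheta\ \text{ i.i.d.}
\]
We fix any version of the posterior given $X_{1:n}=(X_1,\ldots,X_n)$.

Each connected component of $\Theta$ is an open subset of an affine space. Let $\lambda$ be the sum of their Lebesgue measures. For parameters, the terms null, full measure, and almost every refer to Lebesgue measure. The distance between $\theta$ and $\theta'$ is $\min\{\|\theta-\theta'\|,1\}$ if they lie in the same connected component, and $1$ otherwise. A \emph{relabeling} of $\theta$ is obtained by permuting the pairs $(w_i,v_i)$. Let $\tilde B(\theta_0,\varepsilon)$ be the union of the open $\varepsilon$-balls about the relabelings of $\theta_0$. The posterior is \emph{consistent at} $\theta_0$ if, for every $\varepsilon>0$,
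\[
\Pr\big(\uptheta\in\tilde B(\theta_0,\varepsilon)\mid X_{1:n}\big)\longrightarrow1\quad\text{a.s.}[P_{\theta_0}].
\]
This includes consistency for $K$, and for the piece to which each component belongs.

\subsection{Conditions}

\begin{condition}[Component family]\label{cond:family}~
\begin{enumerate}
\item There are measurable functions $\phi_1=1,\phi_2,\phi_3,\ldots$ from $\X$ to $[-1,1]$, whose integrals determine a probability measure on $\X$, such that each map $v\mapsto\int\phi_m\,dF_v$ is real analytic on $\V$.
\item The map $v\mapsto F_v$ is one-to-one outside a null subset of $\V$.
\end{enumerate}
\end{condition}

\begin{condition}[Prior]\label{cond:prior}
The distribution of $\uptheta$ has the same null sets as $\lambda$.
\end{condition}

Condition~\ref{cond:family}(1) requires neither densities nor a common support. Condition~\ref{cond:family}(2) concerns a single component, and is necessary for almost everywhere consistency even on $\Theta_1$. Condition~\ref{cond:prior} holds if all $\pi(k)>0$, the weights are Dirichlet, and the component parameters have an almost everywhere positive joint density, independently of the weights.

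Since $\phi_1=1$, a finite signed measure is determined by the integrals of the $\phi_m$. We identify it with this sequence of integrals, an element of $E=\R^{\mathbb N}$. Limits, derivatives, and analyticity in $E$ are understood coordinatewise. Finite-dimensional subspaces of $E$ are closed. For $v\in\V_a$, define
\[
T_v=\spn\{F_v,\ \partial_1F_v,\ldots,\partial_{D_a}F_v\}\subseteq E,
\]
where $\partial_l$ is the derivative with respect to the $l$th coordinate of $v$.

\begin{definition}\label{def:obstructions}
A piece $\V_a$ is \emph{inflated} if there is a finite-dimensional subspace $L\subseteq E$ such that $T_v\cap L\neq\{0\}$ for a set of $v\in\V_a$ of positive measure.

It is \emph{composite} if some nonempty open subset of $\V_a$ has analytic coordinates $(s,\alpha,\beta)$ in which
\begin{equation}\label{eq:composite}
F_v=c(v)\,\big(A(\alpha)+sB(\beta)\big).
\end{equation}
Here $s\neq0$ is a scalar, $\alpha$ and $\beta$ are vectors (possibly of dimension zero), $A$ and $B$ are analytic $E$-valued maps, and $c(v)$ is a scalar.
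\end{definition}

The first coordinate of \eqref{eq:composite} shows that $c$ is analytic and nonzero.

\subsection{Examples}

The zero-inflated Poisson family is inflated, because $\delta_0\in T_v$ for all $v$. Any family with a finite-dimensional span is also inflated. The family $(\mathcal N(\alpha,1)+s\mathcal N(\beta,4))/(1+s)$ is composite. The next two propositions, proved in Section~\ref{sec:proofs}, show how to exclude the obstructions.

\begin{proposition}[Exponential families]\label{prop:exp}
Suppose that on a piece $\V_a\subseteq\R^D$ we have $dF_v=e^{v\cdot S-\kappa(v)}d\nu$, and that the support $\Y\subseteq\R^D$ of the distribution of $S$ lies in no affine hyperplane. Then $v\mapsto F_v$ is analytic and one-to-one on $\V_a$, for any choice of the $\phi_m$. Moreover,
\begin{enumerate}
\item the piece is inflated if and only if some affine hyperplane contains all but finitely many points of $\Y$;
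\item the piece is composite if and only if $\Y$ is covered by two nonempty affine subspaces whose dimensions sum to $D-1$.
\end{enumerate}
In particular, it is neither inflated nor composite if $\Y$ is connected.
\end{proposition}

The support $\Y$ is connected for the beta and Dirichlet families. The proposition also excludes both obstructions for a latent class model with $d$ binary items and one Poisson count, where $\Y=\{0,1\}^d\times\{0,1,2,\ldots\}$.

For an example with infinitely many pieces, let $1,b_1,b_2,\ldots$ be linearly independent continuous functions on $[0,1]$. Let the $D$th piece consist of the densities proportional to $\exp(\sum_{l\leq D}v_lb_l)$, with $v\in\R^D$. Condition~\ref{cond:family}(2) holds once we discard the sets $\{v_D=0\}$, and no piece is inflated or composite. If $1,b_1,b_2,\ldots$ span a dense subspace of $C[0,1]$, then a single component of this model can approximate any density.

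\begin{proposition}[Families with a location parameter]\label{prop:location}
Let $\X=\R^d$, and let the $\phi_m$ be the functions $\cos(\omega\cdot x)$ and $\sin(\omega\cdot x)$ with $\omega\in\mathbb Q^d$. Suppose that on a piece $\V_a=\R^d\times H$, the characteristic function of $F_{(\mu,\eta)}$ is $e^{\mathrm i\omega\cdot\mu}\chi_\eta(\omega)$, where $\chi_\eta(\omega)$ is analytic in $\eta$ and its first derivatives in $\eta$ are continuous in $\omega$. Then the piece is not inflated. If it is composite, then there are $v\neq v'$ in $\V_a$ and $C<\infty$ with $F_v\leq CF_{v'}$ and $F_{v'}\leq CF_v$.
\end{proposition}

Thus, both obstructions are absent if the parameter can be read off from the support or the tails. This applies to the uniform distributions on intervals. It also applies to the skew-normal family with location $\mu$, scale $\sigma$, and slant $\gamma$, whose log density is $-(x-\mu)^2(1+\gamma^2\mathbf 1_{\gamma x<0})/(2\sigma^2)+O(\log|x|)$ as $|x|\to\infty$.

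\section{Main results}
\label{sec:results}

We begin with the number of components. When $\V\subseteq\R^D$ is a single piece, define
\[
N=\dim\spn\{F_v:v\in\V\}\leq\infty,\qquad
r_k=\max_{v_1,\ldots,v_k}\dim(T_{v_1}+\cdots+T_{v_k}).
\]
If $N<\infty$, the span is closed and so contains every $T_v$. Hence $r_k\leq\min\{k(D+1),N\}$.

\begin{theorem}\label{thm:K}
Suppose $\V$ is connected and Conditions~\ref{cond:family}(1) and~\ref{cond:prior} hold. For every $k$ and $\lambda$-almost every $\theta_0\in\Theta_k$, the following hold almost surely under $P_{\theta_0}$.
\begin{enumerate}
\item If $r_k<N$, then $\Pr(K=k\mid X_{1:n})\to1$.
\item If $r_k=N$, then $\Pr(K=k'\mid X_{1:n})$ has a positive limit for every $k'\geq k$.
\end{enumerate}
In particular, if $N=\infty$, then the posterior on $K$ is consistent $\lambda$-almost everywhere on $\Theta$.
\end{theorem}

For latent class models with $d$ binary items, $N=2^d$, so $K$ is recovered whenever $k(d+1)<2^d$. This includes $d=4$ and $k=3$, where the parameters are not even locally identifiable \citep{goodman}. For $d\geq5$ the bound is also necessary, because $r_k=\min\{k(d+1),2^d\}$ \citep{catalisano}.

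Smoothness cannot replace analyticity here. Let $g$ be a $C^\infty$ function that vanishes on $(-\infty,0]$ and maps $(0,\infty)$ diffeomorphically onto $(0,1)$, and take $F_{(\alpha,\beta,s)}=(1-g(s))\mathcal N(\alpha,1)+g(s)\mathcal N(\beta,1)$. One component with $s>0$ and two components with $s<0$ give equivalent laws for $P_\uptheta$. By Proposition~\ref{prop:limit}, consistency for $K$ then fails on a set of positive measure.

The next theorem is our main result. It allows any number of pieces.

\begin{theorem}\label{thm:main}
Under Conditions~\ref{cond:family} and~\ref{cond:prior}, the following are equivalent.
\begin{enumerate}
\item[(a)] The posterior is consistent at $\lambda$-almost every $\theta_0\in\Theta$.
\item[(b)] There is a set $\Theta_*\subseteq\Theta$ of full measure such that any $\theta,\theta'\in\Theta_*$ with $P_\theta=P_{\theta'}$ are relabelings of one another.
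\item[(c)] No piece of $\V$ is inflated or composite.
\end{enumerate}
\end{theorem}

Since (c) is checked piece by piece, families that satisfy it can be combined freely, as long as their union satisfies Condition~\ref{cond:family}. For a single piece, we also obtain generic identifiability in the usual sense, where the competing parameter need not be generic.

\begin{corollary}\label{cor:generic}
Suppose Condition~\ref{cond:family} holds, and $\V$ is a single piece that is neither inflated nor composite. For every $k$ and almost every $\theta\in\Theta_k$, the only $\theta'\in\Theta_1\cup\cdots\cup\Theta_k$ with $P_{\theta'}=P_\theta$ are the relabelings of $\theta$.
\end{corollary}

Finally, consistency comes with the rate of the law of the iterated logarithm, under no further assumption.

\begin{theorem}\label{thm:rate}
Suppose Conditions~\ref{cond:family} and~\ref{cond:prior} hold and no piece is inflated or composite. For $\lambda$-almost every $\theta_0\in\Theta$, there is $C<\infty$ such that
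\[
\Pr\Big(\uptheta\in\tilde B\big(\theta_0,\,C\sqrt{(\log\log n)/n}\big)\ \Big|\ X_{1:n}\Big)\longrightarrow1\quad\text{a.s.}[P_{\theta_0}].
\]
\end{theorem}

\section{Proofs}
\label{sec:proofs}

It is convenient to leave the weights unnormalized. Let $\C=(0,\infty)\times\V$ and $f(t,v)=tF_v$. On $\U=\bigcup_k\C^k$, define
\[
\Phi(u)=f(u_1)+\cdots+f(u_k),\qquad u=(u_1,\ldots,u_k),\quad u_i=(t_i,v_i).
\]
The range of the derivative $\dd\Phi(u)$ is $T_{v_1}+\cdots+T_{v_k}$.

We may identify $\U$ with $(0,\infty)\times\Theta$, so that $\Phi(c,\theta)=cP_\theta$. The total weight $c$ is the first coordinate of $\Phi$. If $\Theta_*$ has full measure, so does $(0,\infty)\times\Theta_*$. Conversely, by Fubini's theorem, a subset of $\U$ of full measure contains a slice $\{c\}\times\Theta_*$ with $\Theta_*$ of full measure. We can therefore prove statements about almost everywhere uniqueness in either space.

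\begin{proof}[{\bf Proof of Theorem~\ref{thm:K}}]
The sequence $r_k$ is nondecreasing. If $r_k<N$, take $v_1,\ldots,v_k$ attaining $r_k$. Some $F_v$ lies outside $T_{v_1}+\cdots+T_{v_k}$, so $r_{k+1}>r_k$. Thus the sequence increases strictly until it reaches $N$.

Suppose $r_k<N$. Then $r_{k'}\neq r_k$ for all $k'\neq k$. The maximal rank of $\Phi$ on the connected set $\C^{k'}$ is $r_{k'}$. By Proposition~\ref{prop:overlap}(2), outside a null set, no point of $\C^k$ has the same image as a point of another $\C^{k'}$. Part 1 follows from Proposition~\ref{prop:limit} with $B=\Theta_k$.

Suppose $r_k=N$, and let $H$ be the affine hull of the family, which has dimension $N-1$. For $k'\geq k$, the map $\theta\mapsto P_\theta$ is a submersion into $H$ exactly where $\dim\sum_iT_{v_i}=N$. This is an open subset of $\Theta_{k'}$ of full measure; let $H_{k'}$ be its image. By Condition~\ref{cond:prior}, the law of $P_\uptheta$ given $K=k'$ is equivalent to Lebesgue measure on the open set $H_{k'}\subseteq H$. Splitting a component into two copies shows that $H_k\subseteq H_{k'}$. The set of distributions at which $\Pr(K=k'\mid P_\uptheta)$ vanishes has probability zero given $K=k'$, and hence also given $K=k$. Part 2 now follows from Proposition~\ref{prop:limit}.
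\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
The substantial implication is (c)$\Rightarrow$(b). Two generic representations of a mixture give two decompositions of the same tangent space. We show that the corresponding projections commute, and use their products to build a common refinement of the two representations. We first dispose of the other implications.

\medskip
\textit{Equivalence of (a) and (b).}
If the posterior is consistent at $\theta$ and $\theta'$, and $P_\theta=P_{\theta'}$, then $\tilde B(\theta,\varepsilon)$ meets $\tilde B(\theta',\varepsilon)$ for every $\varepsilon$. Hence $\theta'$ is a relabeling of $\theta$, and (a) implies (b). Conversely, assume (b). Apply Proposition~\ref{prop:limit} to the countably many sets $\tilde B(\theta,\varepsilon)$ with $\theta$ in a countable dense set and $\varepsilon$ rational. Every $\tilde B(\theta_0,\varepsilon')$ contains one of these sets that contains $\theta_0$, so (a) follows.

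\medskip
\textit{Necessity of (c).}
Suppose $\V_a$ is inflated, with subspace $L$, and take $k>\dim L$. For a set of $(v_1,\ldots,v_k)\in\V_a^k$ of positive measure, each $T_{v_i}$ contains a nonzero vector of $L$. These vectors are dependent, so $\dd\Phi$ is not injective there. By Proposition~\ref{prop:overlap}(1), every set of full measure contains uncountably many points with the same image under $\Phi$. Thus (b) fails.

Suppose $\V_a$ is composite. Put $y=tc(v)$ and $y'=tc(v)s$. Then $(y,\alpha)$ and $(y',\beta)$ together form local coordinates on $\C$, which we restrict to a product of two boxes, and $f=yA(\alpha)+y'B(\beta)$. Exchanging the $(y',\beta)$ coordinates of $u_1$ and $u_2$ is a diffeomorphism of an open subset of $\C^2$ that preserves $\Phi$. It is a relabeling only on a null set. Given a set of full measure, almost every point of this open subset lies in that set together with its image. Thus (b) fails.

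\medskip
For the rest of the proof, assume (c).

\medskip
\textit{Independence modulo a fixed subspace.}
Let $O_v$ be the span of $F_v$ and its first and second partial derivatives. Fix finitely many pieces. For each of them, Proposition~\ref{prop:absorb} gives an absorbing subspace for the spaces $O_v$. Let $M$ be the sum of these subspaces, so $\dim M<\infty$. We claim that for every $k$ and almost every $(v_1,\ldots,v_k)$ with entries in these pieces,
\begin{gather}
T_{v_i}\cap M=\{0\}\ \text{ for all } i,\label{eq:G1}\\
\text{if } o_i\in O_{v_i}\text{ and } o_1+\cdots+o_k\in M,\text{ then } o_i\in M\text{ for all } i.\label{eq:G2}
\end{gather}
Property \eqref{eq:G1} holds because no piece is inflated. For \eqref{eq:G2}, fix $i$ and all $v_j$ with $j\neq i$, and put $L=M+\sum_{j\neq i}O_{v_j}$. Then $o_i\in O_{v_i}\cap L$, and $O_{v_i}\cap L\subseteq M$ for almost every $v_i$. This inclusion is equivalent to $\dim(O_{v_i}\cap L)=\dim(O_{v_i}\cap M)$, which is a Borel condition on $(v_1,\ldots,v_k)$. Fubini's theorem proves the claim.

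By \eqref{eq:G1} and \eqref{eq:G2}, the sum $T_{v_1}+\cdots+T_{v_k}$ is direct. By Condition~\ref{cond:family}(2), $f$ is one-to-one outside a null set, so it is an immersion almost everywhere by Proposition~\ref{prop:overlap}(1). Therefore $\Phi$ is an immersion almost everywhere on $\U$.

\medskip
\textit{Two systems of projections.}
Remove from $\U$ the null set of Proposition~\ref{prop:overlap}(2), the points where $\Phi$ is not an immersion, and the points with some $v_i$ in the null set of Condition~\ref{cond:family}(2). Let $\bar u\in\C^k$ and $\bar u'\in\C^{k'}$ be remaining points with $\Phi(\bar u)=\Phi(\bar u')$. We must show that they are relabelings.

By Proposition~\ref{prop:overlap}(2), there are an open box $U=U_1\times\cdots\times U_k$ about $\bar u$, on which $\Phi$ is an immersion, and an analytic diffeomorphism $h$ of $U$ onto a neighborhood of $\bar u'$, with $h(\bar u)=\bar u'$ and $\Phi\circ h=\Phi$. Write $h(u)=(u_1',\ldots,u_{k'}')$ and $u_j'=(t_j',v_j')$. At each $u\in U$, the range of $\dd\Phi(u)$ is
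\[
T(u)=\bigoplus_{i=1}^kT_{v_i}=\bigoplus_{j=1}^{k'}T_{v_j'}.
\]
Let $p_i$ and $q_j$ be the projections of $T(u)$ onto the summands of the first and second decomposition, respectively.

By a \emph{section} we mean a map $\sigma=\dd\Phi\cdot\zeta$ from $U$ to $E$, where $\zeta=(\zeta_1,\ldots,\zeta_k)$ is an analytic vector field on $U$. In terms of $\zeta$, the $p_i$ are coordinate projections, and the $q_j$ are coordinate projections conjugated by $\dd h$. Hence they send sections to sections, and
\begin{equation}\label{eq:sections}
p_i\sigma=\dd f(u_i)\,\zeta_i,\qquad q_j\sigma=\dd f(u_j')\,(\dd h\cdot\zeta)_j.
\end{equation}
The map $\Phi=\sum_it_i\,\partial\Phi/\partial t_i$ is itself a section, with
\begin{equation}\label{eq:euler}
p_i\Phi=f(u_i),\qquad q_j\Phi=f(u_j').
\end{equation}
Choose $M$ as above for the pieces that occur in $\bar u$ or $\bar u'$. Call $u\in U$ \emph{good} if \eqref{eq:G1} and \eqref{eq:G2} hold for both $u$ and $h(u)$. Almost every $u\in U$ is good, so good points are dense.

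\medskip
\textit{The projections commute with differentiation, modulo $M$.}
Let $R$ be any finite product of the $p_i$ and $q_j$. We claim that for every directional derivative $\partial_\xi$,
\begin{equation}\label{eq:flat}
\partial_\xi(R\Phi)-R\,\partial_\xi\Phi\in M\quad\text{throughout } U.
\end{equation}
Let $u$ be good, and suppose that $\sigma$ is a section and $\tau\in T(u)$ satisfies $\partial_\xi\sigma(u)-\tau\in M$. By \eqref{eq:sections}, the vector $\partial_\xi(p_i\sigma)-p_i\tau$ lies in $O_{v_i}$. These vectors sum over $i$ to $\partial_\xi\sigma-\tau$, so each of them lies in $M$ by \eqref{eq:G2}. In the same way, $\partial_\xi(q_j\sigma)-q_j\tau\in M$. Starting from $\sigma=\Phi$ and $\tau=\partial_\xi\Phi$, induction on the number of factors gives \eqref{eq:flat} at good points. It extends to all of $U$ by continuity, since $M$ is closed.

\medskip
\textit{The projections commute with each other.}
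Fix $j$ and $l\neq i$, and put $R=p_lq_jp_i$. Let $u_l$ vary over $U_l$ while the other blocks of $u$ are held fixed. In such directions $p_i\partial_\xi\Phi=0$, so \eqref{eq:flat} gives $\partial_\xi(R\Phi)\in M$. Integrating, we see that $R\Phi$ stays in one coset of $M$, and hence in a finite-dimensional space $L$ that does not depend on $u_l$. But $R\Phi\in T_{v_l}$, and $T_{v_l}\cap L=\{0\}$ for almost every $v_l$ because no piece is inflated. By continuity, $R\Phi=0$ for all $u_l\in U_l$. The other blocks were arbitrary, so $R\Phi=0$ on $U$.

Now \eqref{eq:flat} gives $R\,\partial_\xi\Phi\in M\cap T_{v_l}$ for every direction $\xi$. The vectors $\partial_\xi\Phi$ exhaust $T(u)$, so $R=0$ at good points by \eqref{eq:G1}, and then everywhere. We have shown that $p_lq_jp_i=0$ whenever $l\neq i$. Summing over $l$, and then over $i$, gives
\[
q_jp_i=p_iq_jp_i=p_iq_j.
\]
Consequently, the $p_iq_j$ are projections, and $T(u)$ is the direct sum of their ranges. Their ranks are constant, since $U$ is connected.

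\medskip
\textit{A common refinement.}
Define $z_{ij}=p_iq_j\Phi$. By \eqref{eq:euler},
\[
f(u_i)=\sum_jz_{ij},\qquad f(u_j')=\sum_iz_{ij}.
\]
We claim that, with no error term in $M$,
\begin{equation}\label{eq:exact}
\dd z_{ij}=p_iq_j\,\dd\Phi.
\end{equation}
By linearity and continuity, it suffices to check this at a good point, in a direction $\xi$ for which $\partial_\xi\Phi$ lies in the range of a single product $p_lq_m$. Let $(i,j)\neq(l,m)$. Then $\partial_\xi z_{ij}\in M$ by \eqref{eq:flat}. If $i\neq l$, then $\partial_\xi u_i=0$, and the first formula in \eqref{eq:sections} shows that $\partial_\xi z_{ij}\in T_{v_i}$. If $j\neq m$, then $\partial_\xi u_j'=0$, and the second formula shows that $\partial_\xi z_{ij}\in T_{v_j'}$. In either case, $\partial_\xi z_{ij}=0$ by \eqref{eq:G1}. Since $\sum_{i,j}z_{ij}=\Phi$, it follows that $\partial_\xi z_{lm}=\partial_\xi\Phi$. This proves \eqref{eq:exact}.

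\medskip
\textit{The refinement is trivial.}
Suppose that $p_iq_j$ is neither $0$ nor $p_i$, and let $\V_a$ be the piece containing $v_i$. Put $z=z_{ij}$ and $z'=f(u_i)-z$. By \eqref{eq:exact}, these depend only on $u_i$, which we now write as $(t,v)$. They have constant ranks $\rho,\rho'\geq1$ with $\rho+\rho'=D_a+1$. By \eqref{eq:euler} and \eqref{eq:exact}, $t\,\partial z/\partial t=z$, and likewise for $z'$. Thus $z/t$ and $z'/t$ depend only on $v$.

Pass to an open set on which some coordinate $y$ of $z$ and some coordinate $y'$ of $z'$ do not vanish. Using $(y,v)$ as coordinates in place of $(t,v)$, we see that $z/y$ is a function of $v$ of constant rank $\rho-1$. By the rank theorem, as recalled in the appendix, locally $z/y=A(\alpha(v))$, where $A$ and $\alpha$ are analytic and $\alpha(v)\in\R^{\rho-1}$. Similarly, $z'/y'=B(\beta(v))$ with $\beta(v)\in\R^{\rho'-1}$. Setting $s(v)=y'/y$ and $c(v)=y/t$ gives \eqref{eq:composite}. The immersion $v\mapsto F_v$ factors analytically through $v\mapsto(s,\alpha,\beta)\in\R^{D_a}$, because $c$ is the reciprocal of the first coordinate of $A(\alpha)+sB(\beta)$. Hence $(s,\alpha,\beta)$ are local coordinates, and $\V_a$ is composite, contrary to (c).

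Therefore each $p_iq_j$ equals $0$ or $p_i$. The same argument, in the coordinates $u'$, shows that it equals $0$ or $q_j$. For each $i$ there is a $j$ with $p_iq_j\neq0$, and vice versa. It follows that $k=k'$ and that the $q_j$ are a permutation of the $p_i$. By \eqref{eq:euler}, the $f(\bar u_j')$ are a permutation of the $f(\bar u_i)$. We have removed a null set outside which $f$ is one-to-one, so $\bar u'$ is a relabeling of $\bar u$. This proves (b).
\end{proof}

\begin{proof}[{\bf Proof of Corollary~\ref{cor:generic}}]
The implication (c)$\Rightarrow$(b) does not involve the prior. It gives a null set $Z\subseteq\C^k$ outside which $\Phi$ is one-to-one up to relabeling. Since $\Phi$ is an immersion almost everywhere, we can choose $k(D+1)$ of its coordinates, forming a map $\Phi_I$, whose Jacobian determinant on $\C^k$ is nonzero at one point, and hence almost everywhere. The images under $\Phi_I$ of $Z$ and of $\C^1,\ldots,\C^{k-1}$ are null in $\R^{k(D+1)}$. The preimage of their union is therefore null in $\C^k$. Suppose $u$ lies outside this preimage, $u'$ has at most $k$ components, and $\Phi(u')=\Phi(u)$. Then $u$ and $u'$ both lie in $\C^k\setminus Z$, so they are relabelings.
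\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:rate}}]
Let $\varepsilon_n=\sqrt{(\log\log n)/n}$, and let $A_{m,n}$ be the event
\[
\Big|\int\phi_m\,dP_\uptheta-\frac1n\sum_{i=1}^n\phi_m(X_i)\Big|>2\varepsilon_n.
\]
By the law of the iterated logarithm, $\mathbf 1_{A_{m,n}}\to0$ almost surely under the joint distribution. If uniformly bounded variables $Y_n$ tend to $0$ almost surely, then so do their conditional expectations given $X_{1:n}$ (\citealp{blackwell}; \citealp[Theorem 4.6.10]{durrett}). Hence $\Pr(A_{m,n}\mid X_{1:n})\to0$ almost surely. By Fubini's theorem and the law of the iterated logarithm under $P_{\theta_0}$, for almost every $\theta_0$ and every $m$,
\begin{equation}\label{eq:moments}
\Pr\Big(\Big|\int\phi_m\,d(P_\uptheta-P_{\theta_0})\Big|\leq4\varepsilon_n\ \Big|\ X_{1:n}\Big)\longrightarrow1\quad\text{a.s.}[P_{\theta_0}].
\end{equation}
For almost every $\theta_0$, the map $\Phi$ is an immersion at $(1,\theta_0)$. There are then a finite set $I$ and a constant $C_0$ such that $\|\theta-\theta_0\|\leq C_0\max_{m\in I}|\int\phi_m\,d(P_\theta-P_{\theta_0})|$ for $\theta$ near $\theta_0$. The same bound holds near each relabeling of $\theta_0$. By Theorem~\ref{thm:main}, the union of these neighborhoods has posterior probability tending to one. The result follows from \eqref{eq:moments}, with $C=5C_0$.
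\end{proof}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:exp}}]
Analyticity and injectivity are standard properties of minimal exponential families. Let $\mathcal A$ be the space of affine functions restricted to $\Y$, which has dimension $D+1$. Taking densities with respect to $\nu$ identifies $T_v$ with the space $e^{v\cdot y}\mathcal A$ of continuous functions of $y\in\Y$. We use this formula to define $T_v$ for every $v\in\R^D$.

\textit{Part 1.}
Suppose a nonzero $\ell\in\mathcal A$ vanishes outside a finite set. Then the vectors $e^{v\cdot y}\ell\in T_v$ all lie in one finite-dimensional space, so the piece is inflated.

Conversely, let $L_*$ be the smallest absorbing subspace for $(T_v:v\in\R^D)$ in the space of continuous functions on $\Y$. Multiplication by $e^{b\cdot y}$ maps $T_v$ onto $T_{v+b}$. It therefore permutes the absorbing subspaces and preserves $L_*$. The restrictions of the functions $e^{b\cdot y}$, $b\in\R^D$, to any $m$ distinct points span $\R^m$. Hence a function in $L_*$ is nonzero at no more than $\dim L_*$ points. If the piece is inflated, then $L_*$ contains a nonzero function $e^{v\cdot y}\ell$ with $\ell\in\mathcal A$. Either $\ell$ is constant and $\Y$ is finite, or $\{\ell=0\}$ is the required hyperplane.

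\textit{Part 2.}
In \eqref{eq:composite}, the space $T_v$ is spanned by $A$, $B$, and their first partial derivatives, so it does not depend on $s$. Thus, if the piece is composite, then $T_v=T_{v'}$ for some $v\neq v'$. The function $g=e^{(v'-v)\cdot y}$ is nonconstant on $\Y$ and satisfies $g\mathcal A=\mathcal A$. All powers of $g$ lie in $\mathcal A$, so $g$ takes finitely many values. Let $\Y_1$ be one of its level sets, and put $\Y_2=\Y\setminus\Y_1$. The indicator of $\Y_1$ is a polynomial in $g$, so
\begin{equation}\label{eq:split}
\mathcal A=\mathbf 1_{\Y_1}\mathcal A\oplus\mathbf 1_{\Y_2}\mathcal A.
\end{equation}
Counting dimensions shows that the affine hulls of $\Y_1$ and $\Y_2$ have dimensions summing to $D-1$.

Conversely, suppose $\Y$ is covered by two such affine subspaces. Their union affinely spans $\R^D$, so by counting dimensions, the restrictions of an affine function to the two subspaces can be prescribed independently. Let $\alpha$ and $\beta$ be the slopes of $y\mapsto v\cdot y$ along the two subspaces, and let $\log s$ be the difference between its values at fixed base points of the two. These are coordinates for $v$ in which \eqref{eq:composite} holds.

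In both parts, some nonconstant affine function takes finitely many values on $\Y$; in Part 2 it is $\mathbf 1_{\Y_1}$, by \eqref{eq:split}. So $\Y$ is disconnected.
\end{proof}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:location}}]
Identify each $T_v$ with a real vector space of continuous complex functions of $\omega\in\R^d$, and let $L_*$ be the smallest absorbing subspace among such functions. Multiplication by $e^{\mathrm i\omega\cdot b}$ maps $T_{(\mu,\eta)}$ onto $T_{(\mu+b,\eta)}$, so it preserves $L_*$. As in the preceding proof, a function in $L_*$ is nonzero at only finitely many points. By continuity, $L_*=\{0\}$, so the piece is not inflated.

Suppose the piece is composite. Take four parameters that differ only in the coordinate $s$ of \eqref{eq:composite}. If two of them give the same distribution, we are done. Otherwise, we have four distinct probability measures on a line. The middle two are strict convex combinations of the outer two, so each of them is bounded by a multiple of the other.
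\end{proof}

\appendix

\section{Supporting results}

A nonzero real analytic function on a connected open set vanishes only on a null set. Applying this to minors, we see that the span of finitely many analytically varying vectors has its maximal dimension on an open set of full measure.

\begin{proposition}\label{prop:absorb}
Let $G$ be a real vector space of real or complex functions on some set. Let $e_1(v),\ldots,e_m(v)\in G$ have values that depend analytically on $v$ in a connected open subset of $\R^D$, and let $O_v$ be their span. Call a finite-dimensional subspace $L_0\subseteq G$ \emph{absorbing} if, for every finite-dimensional subspace $L\subseteq G$,
\[
O_v\cap L\subseteq L_0\quad\text{for almost every } v.
\]
Then absorbing subspaces exist, and one of them is contained in all the others.
\end{proposition}

\begin{proof}
For each $L$, the number $\dim(O_v\cap L)=\dim O_v+\dim L-\dim(O_v+L)$ is almost everywhere equal to a constant, which is at most $m$. Choose $L_0$ to maximize this constant. For any $L$, the nested spaces $O_v\cap L_0\subseteq O_v\cap(L_0+L)$ have the same dimension for almost every $v$, so they are equal. Thus $L_0$ is absorbing. The intersection of two absorbing subspaces is absorbing, so one of least dimension is contained in all the others.
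\end{proof}

The rank theorem takes the following form for an analytic $E$-valued map $\Psi$ of constant rank $r$ near a point. Choose a set $I$ of $r$ coordinates whose differentials are independent at the point, and complete $\Psi_I=(\Psi_m)_{m\in I}$ to an analytic coordinate system that maps a neighborhood $C$ onto a box. On $C$, the differential of every other coordinate of $\Psi$ is a combination of these $r$ differentials. Hence $\Psi=g\circ\Psi_I$ on $C$, where $g$ is analytic on the box $\Omega=\Psi_I(C)$ and $g_I$ is the identity. We call $(C,I,\Omega,g)$ a \emph{chart}.

\begin{proposition}\label{prop:overlap}
Let $\Psi$ be an analytic $E$-valued map on a countable disjoint union of connected open subsets of Euclidean spaces.
\begin{enumerate}
\item If $\Psi$ fails to be an immersion on a set of positive measure, then every set of full measure contains uncountably many points with the same image.
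\item There is a null set with the following property. If $u$ and $u'$ lie outside it and $\Psi(u)=\Psi(u')$, then the ranks of $\Psi$ at $u$ and $u'$ are maximal on their respective connected components, and are equal. If, in addition, $\Psi$ is an immersion at both points, then there is an analytic diffeomorphism $h$ between neighborhoods of $u$ and $u'$ with $h(u)=u'$ and $\Psi\circ h=\Psi$.
\end{enumerate}
\end{proposition}

\begin{proof}
In Part 1, the maximal rank on some connected component is less than its dimension. The fibers of $\Psi_I$ in a chart there have positive dimension, and the claim follows from Fubini's theorem.

For Part 2, discard the null set where the rank is not maximal, and cover the rest by countably many charts. For an ordered pair of charts $(C,I,\Omega,g)$ and $(C',I',\Omega',g')$, define
\[
Z=\{y\in\Omega:g(y)\in g'(\Omega')\}
=\{y\in\Omega:g_{I'}(y)\in\Omega',\ g(y)=g'(g_{I'}(y))\}.
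\]
This is the common zero set of analytic functions on an open set. Each connected component of that open set is either contained in $Z$ or meets $Z$ in a null set. So $Z\setminus\operatorname{int}Z$ is null, and so is its preimage in $C$ under the submersion $\Psi_I$. Discard these preimages for all ordered pairs of charts.

Let $u\in C$ and $u'\in C'$ be remaining points with the same image. Then $\Psi_I(u)\in\operatorname{int}Z$. Since $Z\subseteq g'_I(\Omega')$, the smooth image $g'_I(\Omega')$ has positive measure in $\R^I$, which forces $|I|\leq|I'|$. By symmetry, $|I|=|I'|$.

If $\Psi$ is an immersion at both points, then $\Psi_{I'}$ is a diffeomorphism on $C'$. Define $h=(\Psi_{I'}|_{C'})^{-1}\circ\Psi_{I'}$ near $u$. Then $h(u)=u'$, and $\Psi\circ h=\Psi$ near $u$ because $\Psi_I(u)\in\operatorname{int}Z$. By the chain rule, $\dd h$ is injective, and hence invertible.
\end{proof}

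The last result is the martingale argument of \citet{doob}, stated without identifiability.

\begin{proposition}\label{prop:limit}
Assume Condition~\ref{cond:prior}, and suppose that $v\mapsto F_v\in E$ is continuous. Let $B\subseteq\Theta$ be Borel, and write $\Pr(\uptheta\in B\mid P_\uptheta)=b(P_\uptheta)$. For almost every $\theta_0$,
\[
\Pr(\uptheta\in B\mid X_{1:n})\longrightarrow b(P_{\theta_0})\quad\text{a.s.}[P_{\theta_0}].
\]
Suppose further that there is a set $\Theta_*$ of full measure such that $P_\theta\neq P_{\theta'}$ whenever $\theta\in\Theta_*\cap B$ and $\theta'\in\Theta_*\setminus B$. Then the limit is $\mathbf 1_B(\theta_0)$ for almost every $\theta_0$.
\end{proposition}

\begin{proof}
Under the joint distribution, the posterior probabilities converge almost surely to $\Pr(\uptheta\in B\mid X_{1:\infty})$. By the strong law of large numbers, applied to each $\phi_m$, the mixture $P_\uptheta$ is almost surely a function of $X_{1:\infty}$. Also, $\uptheta$ and $X_{1:\infty}$ are conditionally independent given $P_\uptheta$. So the limit is $b(P_\uptheta)$, and the first claim follows from Fubini's theorem and Condition~\ref{cond:prior}.

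For the second, choose a $\sigma$-compact set $B'\subseteq\Theta_*\cap B$ with $B\setminus B'$ null. Its image $\{P_\theta:\theta\in B'\}$ is $\sigma$-compact, and hence Borel. Almost surely, $\uptheta\in B$ if and only if $P_\uptheta$ lies in this image. Therefore $b(P_\uptheta)=\mathbf 1_B(\uptheta)$ almost surely.
\end{proof}

\end{document}
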